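# The propagation direction can cost a logarithmic factor in Roesser realizations of 2-D convolutional layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-D convolutional layer can be written as a Roesser model that starts in any of the four corners of the image. We show that the minimal state dimension can depend on this choice by an unbounded factor. The $k\times k$ layer with one input channel whose $k$ outputs are the pixels on the anti-diagonal of its window needs $2k-2$ states from one corner. From an adjacent corner it needs at least $k\log_2k$ states, with equality if $k$ is a power of two. A second layer needs $2k-2$ states from one corner and $2k\ln k+O(k)$ from the opposite one. The lower bounds hold for all Roesser realizations, including those with feedback and hidden modes. Conversely, changing the corner of any $k\times k$ layer costs at most a factor $O(\log k)$ plus $12k\min(c_\mathrm{in},c_\mathrm{out})$ states. We also obtain layers that can be realized with $3k-3$ states, but whose structurally stable realizations all need at least $k\log_2k$ states.

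## 1. Introduction and main results

We state the two main theorems first and discuss their context afterwards.

Consider a convolutional layer with a $k\times k$ kernel, $k=r+1\ge2$,

$$
y[i_1,i_2]=b+\sum_{t_1,t_2=0}^{r}K[t_1,t_2]\,u[i_1-t_1,i_2-t_2],\qquad K[t_1,t_2]\in\mathbb R^{c_\mathrm{out}\times c_\mathrm{in}}. \tag{1}
$$

In terms of the unit delays $z_1,z_2$, its transfer matrix is $G=\sum K[t_1,t_2]z_1^{t_1}z_2^{t_2}$. Let $n(G)$ be the least state dimension of a Roesser realization of $G$. Pauli et al. (2024a) construct a realization with $(c_\mathrm{in}+c_\mathrm{out})r$ states. They prove that it is minimal if $c_\mathrm{in}=c_\mathrm{out}$ and $K[r,r]$ is invertible, and they ask for minimal realizations for other channel sizes.

Their Remark 3 points out that an image has no preferred direction of time, so the recursion may start in any corner. Changing the corner reflects the kernel, which turns $G$ into one of

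$$
G(z_1,z_2),\quad z_1^rG(z_1^{-1},z_2),\quad z_2^rG(z_1,z_2^{-1}),\quad (z_1z_2)^rG(z_1^{-1},z_2^{-1}). \tag{2}
$$

The middle two belong to the adjacent corners and the last one to the opposite corner. For equal channel sizes and four invertible corner taps, their theorem gives the same minimal dimension in all four cases. For unequal channel sizes, the dimensions can be far apart.

Our first result concerns the layer that outputs $m$ pixels on the anti-diagonal of its window, for $c$ input channels and dilation rate $\delta$.

**Theorem 1.** *Let $m\ge2$ and $c,\delta\ge1$ be integers, let $r=\delta(m-1)$, and consider the $cm\times c$ transfer matrix*

$$
G_\mathrm a=\big[z_1^{\delta i}z_2^{\delta(m-1-i)}\big]_{i=0}^{m-1}\otimes I_c .
$$

*From either adjacent corner, the minimal state dimension is $2c\delta(m-1)$, whereas*

$$
c\delta m\log_2m\;\le\; n(G_\mathrm a)\;\le\; c\delta m(\log_2m+0.09).
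$$

*If $m$ is a power of two, then $n(G_\mathrm a)=c\delta m\log_2m$.*

The ratio between the two dimensions is about $\frac12\log_2m$. Reversing both propagation directions can cost more.

**Theorem 2.** *Let $k=r+1\ge2$, and consider the $k\times1$ transfer matrix*

$$
G_\mathrm b=\big[(z_1+z_2)^i(z_1z_2)^{r-i}\big]_{i=0}^{r}.
$$

*From the opposite corner, the minimal state dimension is $2k-2$, whereas*

$$
2k\ln k\;\le\; n(G_\mathrm b)\;\le\;2k\ln k+O(k).
$$

Both theorems are proved in Section 4. Theorem 3 in Section 5 shows that their logarithmic order is the worst possible, apart from an additive term linear in $k\min(c_\mathrm{in},c_\mathrm{out})$.

## 2. Related work and background

Gramlich et al. (2023) proposed the model of Roesser (1975) for analyzing convolutional networks by linear matrix inequalities (LMIs). It has since been used to design layers with Lipschitz bounds (Pauli et al., 2024b). The size of these LMIs grows with the state dimension, which motivates the search for small realizations.

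Classical work on 2-D realization includes Kung et al. (1977), Eising (1978) and, for scalar finite impulse response filters, Varoufakis et al. (1987). Lower bounds are typically obtained from degrees or ranks. Pauli et al. (2024a) use the rank of a Hankel matrix. For the related Fornasini–Marchesini model, Abreu et al. (2026) use the dimension of the space spanned by the entries of a column of $G$. Such bounds cannot prove Theorem 1. We show in Section 5.2 that, for $c=\delta=1$, no lower bound that is lower semicontinuous in the kernel exceeds $3k-3$ at $G_\mathrm a$.

The anti-diagonal example comes from network design. Suppose that every state is a delayed copy of one scalar input. Then a realization is a tree in $\mathbb N_0^2$ whose edges point in the positive coordinate directions, that is, a rectilinear Steiner arborescence. Rao et al. (1992) showed that arborescences can be longer than undirected Steiner trees by a logarithmic factor. Monomial states are also used in Algorithm 5 of Abreu et al. (2026). A general realization, however, may form arbitrary linear combinations, cancel terms and contain feedback loops. A similar difficulty arises for algebraic branching programs, where lower bounds for homogeneous or layered programs do not directly extend to unlayered ones (Chatterjee et al., 2019).

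Our main contribution is a lower bound technique that allows all of these features and still gives the exact dimension for an infinite family. It uses the degree theory of polynomial bases (Forney, 1975), in the language of vector bundles on the projective line (Martin and Hermann, 1978). We apply this theory to the whole observability filtration of a realization and track the local Smith exponents along it. We are not aware of an earlier result showing an unbounded dependence of the minimal dimension on the corner.

Section 3 fixes the setting and Section 4 proves Theorems 1 and 2. Section 5 treats arbitrary kernels, stability and examples, and Section 6 concludes.

**Notation.** We write $[g_i]_i$ for a column with entries $g_i$, and $t_+=\max(t,0)$. On the complex projective line with coordinates $(\alpha:\beta)$, the line bundle whose sections are the forms of degree $j$ is denoted by $\mathcal O(j)$, with $\mathcal O=\mathcal O(0)$. The fiber of a bundle $E$ at a point $\omega$ is $E|_\omega$.

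## 3. Problem statement

The bias enters only the output equation, so we set $b=0$.

**Definition 1 (Roesser realization).** A realization of $G$ with $n=n_1+n_2$ states is a system

$$
\begin{bmatrix}x_1[i_1+1,i_2]\\ x_2[i_1,i_2+1]\end{bmatrix}=Ax[i_1,i_2]+Bu[i_1,i_2],\qquad y=Cx+Du,\qquad x=\begin{bmatrix}x_1\\x_2\end{bmatrix},
$$

with $x_j[i_1,i_2]\in\mathbb R^{n_j}$ and zero boundary conditions, such that

$$
G=D+C(I-ZA)^{-1}ZB,\qquad Z=\operatorname{diag}(z_1I_{n_1},z_2I_{n_2}). \tag{3}
$$

It is *feedback-free* if $A$ is strictly triangular after a permutation of the states. It is *structurally stable* if $\det(I-ZA)\ne0$ whenever $|z_1|,|z_2|\le1$.

To see how (2) arises, take an input image supported on $[0,N]^2$. Its output is supported on $[0,N+r]^2$. If both images are reflected in the first coordinate, then (1) holds with the kernel $K[r-t_1,t_2]$. The second coordinate is treated in the same way. Our problem is to compare the values of $n(\cdot)$ on the four matrices in (2).

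We use the following construction as a building block.

**Fact 1** (Pauli et al., 2024a, Theorem 1). A $q\times p$ polynomial matrix of degree at most $d$ in each variable has a feedback-free realization with $(p+q)d$ states. The transfer functions from the input to the states of this realization also have degree at most $d$ in each variable.

We also use these standard facts about the projective line.

- A coherent subsheaf of a vector bundle is a vector bundle. It is a *subbundle* if the quotient is also a vector bundle.
- Degrees add in exact sequences, and twisting a bundle of rank $e$ by $\mathcal O(j)$ adds $je$ to its degree.
- A quotient bundle of $\mathcal O^n$ has nonnegative degree. A rank $e$ subbundle of $\mathcal O(\delta)^N$ has degree at most $\delta e$.

A subsheaf $F\subset\mathcal O^N$ of rank $e$ has a local Smith form at each point $\omega$. We denote its exponents by $0\le a_1(F,\omega)\le\dots\le a_e(F,\omega)$. The *saturation* $\overline F$ is the subbundle of rank $e$ containing $F$, and

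$$
\deg F=\deg\overline F-\lambda(F),\qquad \lambda(F)=\sum_\omega\sum_{i=1}^ea_i(F,\omega). \tag{4}
$$

## 4. Proofs for Theorem 1 and Theorem 2

Both lower bounds use the following setting, with $m,c,\delta,r$ as in Theorem 1. Let $\mathcal A$ be an $n\times n$ matrix of linear forms in $(\alpha,\beta)$. Let $\mathcal B$ be an $n\times c$ matrix of forms of a common degree, and let $C$ be a constant $cm\times n$ matrix. Assume that, for some $\rho\ge1$ and some nonzero scalar form $f$,

$$
C\mathcal A^j\mathcal B=0\quad(0\le j\le\rho-2),\qquad C\mathcal A^{\rho-1}\mathcal B=f\,G_\mathrm a(\alpha,\beta). \tag{5}
$$

Define the observability filtration by $N_0=\mathcal O^n$ and

$$
N_j=\ker\big(C\mathcal A^{j-1}:N_{j-1}\to\mathcal O(j-1)^{cm}\big),\qquad E_j=N_{j-1}/N_j .
$$

Each $E_j$ embeds in a bundle, so each $N_j$ is a subbundle of $\mathcal O^n$. Twisting the image of $E_j$ by $\mathcal O(1-j)$ gives a subsheaf $F_j\subset\mathcal O^{cm}$.

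Concretely, on the chart $\alpha=1$ or $\beta=1$, the module $N_j$ consists of the polynomial vectors $v$ with $Cv=\dots=C\mathcal A^{j-1}v=0$, and $F_j=C\mathcal A^{j-1}N_{j-1}$. On these charts $\mathcal AN_j\subset N_{j-1}$, and hence $F_1\supset F_2\supset\cdots$. Put $e_j=\operatorname{rank}F_j$ and $\lambda_j=\lambda(F_j)$. Then $\sum_je_j\le n$.

**Lemma 1.** *Under (5), all weights $w_1\ge\dots\ge w_\rho\ge0$ satisfy*

$$
\sum_{j=1}^{\rho}w_j\big((j-1+\delta)e_j-\lambda_j-c\delta m\big)\ge0 .
$$

*Proof.* The matrix $G_\mathrm a(\alpha,\beta)$ has full column rank at every point. Its image is therefore a subbundle $L\cong\mathcal O(-r)^c$ of $\mathcal O^{cm}$. This subbundle is the kernel of the map

$$
\mathcal O^{cm}\to\mathcal O(\delta)^{c(m-1)},\qquad [v_i]_{i=0}^{m-1}\mapsto[\alpha^\delta v_i-\beta^\delta v_{i+1}]_{i=0}^{m-2},
$$

which is surjective at every point. Thus $\mathcal O^{cm}/L\cong\mathcal O(\delta)^{c(m-1)}$.

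Let $j\le\rho$. By (5), on each chart the columns of $\mathcal A^{\rho-j}\mathcal B$ lie in $N_{j-1}$, so the columns of $fG_\mathrm a$ lie in $F_j$. Hence $L\subset\overline F_j$, and $\overline F_j/L$ is a subbundle of $\mathcal O(\delta)^{c(m-1)}$ of rank $e_j-c$. It follows that

$$
\deg\overline F_j\le-cr+\delta(e_j-c)=\delta e_j-c\delta m .
$$

By (4),

$$
\deg E_j=\deg F_j+(j-1)e_j\le(j-1+\delta)e_j-\lambda_j-c\delta m .
$$

Every partial sum $\sum_{j\le J}\deg E_j=\deg(\mathcal O^n/N_J)$ is nonnegative. Summation by parts gives $\sum_jw_j\deg E_j\ge0$, which proves the claim. ∎

The second lemma is a variant of the classical interlacing inequalities for invariant factors (Thompson, 1979).

**Lemma 2.** *Let $F'\subset F\subset\mathcal O^N$, let $e'=\operatorname{rank}F'$, and let $\nu$ be the rank of the induced map $F'|_\omega\to F|_\omega$. Then $a_i(F',\omega)\ge a_i(F,\omega)$ for all $i\le e'$, with equality for at most $\nu$ indices.*

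*Proof.* Work over the local ring at $\omega$, with local coordinate $\tau$. By the Smith form, the number of exponents of $F$ that are at most $h$ is the dimension of

$$
\{(\tau^{-h}v)(\omega):v\in F\cap\tau^h\mathcal O^N\}.
$$

This space can only shrink when $F$ is replaced by a submodule, which proves the inequalities.

Now put $F''=\{v\in F:\tau v\in F'\}$. Since $\tau F''\subset F'\subset F''\subset F$, we have

$$
a_i(F)\le a_i(F'')\le a_i(F')\le a_i(F'')+1\qquad(i\le e').
$$

Multiplication by $\tau$ identifies $F''/F'$ with $(F'\cap\tau F)/\tau F'$. This is the kernel of the map on fibers and has dimension $e'-\nu$. The modules $F'$ and $F''$ have the same saturation, so

$$
\sum_{i\le e'}\big(a_i(F')-a_i(F'')\big)=e'-\nu .
$$

Each summand is $0$ or $1$. Hence $a_i(F')>a_i(F)$ for at least $e'-\nu$ indices. ∎

**Proof of Theorem 1.** Take any realization of $G_\mathrm a$. Set $(\alpha,\beta)=(z_1,z_2)$, $\mathcal A=ZA$ and $\mathcal B=ZB$. Comparing homogeneous parts in (3) gives (5) with $\rho=r$ and $f=1$. In particular $L\subset F_r$. For this proof, we end the chain $F_1\supset\dots\supset F_r$ by redefining $F_{r+1}:=L$ and $e_{r+1}:=c$.

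*Step 1: the exponents stay constant at most $n$ times.* Let $\omega$ be one of the points $(1:0)$ and $(0:1)$. The space $X=\operatorname{im}Z(\omega)$ has dimension $n_1$ or $n_2$, respectively.

On a chart containing $\omega$, identify $F_j$ with $E_j$. For $j<r$, the element $C\mathcal A^jv$ of $F_{j+1}$, with $v\in N_j$, corresponds to the class of $ZAv$ in $E_j$. For $j=r$, the generators of $F_{r+1}$ correspond to the columns of $ZB$. In both cases the values at $\omega$ lie in $X$. The rank $\nu_j$ of $F_{j+1}|_\omega\to F_j|_\omega$ therefore satisfies

$$
\nu_j\le\dim(X\cap N_{j-1}|_\omega)-\dim(X\cap N_j|_\omega).
$$

Summing gives $\sum_{j=1}^r\nu_j\le\dim X$.

Call a triple $(i,j,\omega)$ a *pause* if $1\le j\le r$, $i\le e_{j+1}$, $\omega$ is one of the two points, and $a_i(F_{j+1},\omega)=a_i(F_j,\omega)$. By Lemma 2, there are at most $n_1+n_2=n$ pauses.

All exponents of the subbundle $L$ vanish. By Lemma 2, so do the first $c$ exponents of each $F_j$, and the indices $i\le c$ account for exactly $2cr$ pauses. For $c<i\le cm$, let $\sigma_i$ be the number of pauses with index $i$, and put $U_i=2\delta+\sigma_i$. Since $r=\delta(m-1)$,

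$$
\sum_{i=c+1}^{cm}U_i\le n. \tag{6}
$$

*Step 2: inserting this into Lemma 1.* Let $j\le r$ and $c<i\le e_j$, and write $s=j-1+\delta$. Between $F_1$ and $F_j$, the $i$-th exponents at the two points undergo $2(j-1)$ transitions. All but at most $\sigma_i$ of these are strict increases. The sum $t_{ij}$ of the two $i$-th exponents of $F_j$ is thus at least $(2(j-1)-\sigma_i)_+$, which means

$$
s-t_{ij}\le\min(s,U_i-s).
$$

Consequently,

$$
se_j-\lambda_j\le cs+\sum_{i=c+1}^{cm}\min(s,U_i-s)_+ .
$$

For every nonnegative nonincreasing sequence $w(\delta),w(\delta+1),\dots$, Lemma 1 now gives

$$
c\sum_{s=\delta}^{\delta m-1}w(s)(\delta m-s)\le\sum_{i=c+1}^{cm}\ \sum_{s\ge\delta}w(s)\min(s,U_i-s)_+ . \tag{7}
$$

*Step 3: choosing the weights.* Let $\psi(t)=t\log_2(t/\delta)$, with $\psi(0)=0$, and let $\phi=\psi_+$. Choose

$$
w(s)=\phi(s+1)-2\phi(s)+\phi(s-1)\qquad(s\ge\delta).
$$

The second differences of $\psi$ are positive and decreasing, because $\psi''$ is. They equal $w(s)$ for $s>\delta$. At $s=\delta$ the second difference of $\psi$ is at most $w(\delta)$, since $\psi(\delta-1)\le0$. So $w$ is positive and nonincreasing.

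For integers $t\ge0$ we have

$$
\phi(t)=\sum_{s\ge\delta}w(s)(t-s)_+ ,
$$

because both sides vanish for $t\le\delta$ and have the same second differences. The left side of (7) is therefore $c\,\phi(\delta m)=c\delta m\log_2m$.

For the right side, take an integer $U\ge2\delta$ and put $U'=\lfloor U/2\rfloor$ and $U''=\lceil U/2\rceil$. For integers $s\ge0$,

$$
\min(s,U-s)_+=(U-s)_+-(U'-s)_+-(U''-s)_+ .
$$

Since $U',U''\ge\delta$, we obtain

$$
\sum_{s\ge\delta}w(s)\min(s,U-s)_+=\phi(U)-\phi(U')-\phi(U'')=U'\log_2\frac U{U'}+U''\log_2\frac U{U''}\le U .
$$

The last inequality holds because the binary entropy is at most one. Together with (6) and (7), this proves $n\ge c\delta m\log_2m$.

*Step 4: the upper bound.* It suffices to treat $c=1$ and take $c$ copies. Write $g_m$ for the column $G_\mathrm a$, with $g_1=1$. For $m'=\lfloor m/2\rfloor$ and $m''=\lceil m/2\rceil$,

$$
g_m=\begin{bmatrix}g_{m'}\,z_2^{\delta m''}\\ g_{m''}\,z_1^{\delta m'}\end{bmatrix}.
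$$

The two delayed copies of the scalar input take $\delta m$ states. Recursion gives $\delta T(m)$ states, where $T(1)=0$ and $T(m)=T(m')+T(m'')+m$. The solution is

$$
T(m)=m\big(\log_2m+1+\theta-2^\theta\big),\qquad\theta=\lceil\log_2m\rceil-\log_2m .
$$

The term $1+\theta-2^\theta$ vanishes at $\theta=0$ and is less than $0.09$ on $[0,1]$.

*Step 5: the adjacent corners.* Up to the order of the outputs, either single reflection of $G_\mathrm a$ is $[(z_1z_2)^{\delta i}]_i\otimes I_c$. One delay line per input channel realizes it with $2cr$ states in total. For minimality we use the Hankel argument of Pauli et al. (2024a). Setting $z_1=z_2$ gives a 1-D polynomial of degree $2r$ whose leading coefficient has rank $c$. Its block triangular Hankel matrix has rank $2cr$, so $2cr$ states are necessary. ∎

**Proof of Theorem 2.** The opposite corner gives $[(z_1+z_2)^i]_{i=0}^r$. A cascade of $r$ factors $z_1+z_2$ realizes this column with $2r$ states. Setting $z_2=0$ shows that $n_1\ge r$, and setting $z_1=0$ shows that $n_2\ge r$. So $2r=2k-2$ is minimal.

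*Lower bound.* Take any realization of $G_\mathrm b$, and put

$$
\Sigma=\operatorname{diag}(I_{n_1},-I_{n_2}),\qquad\Pi=\operatorname{diag}(0,I_{n_2}).
$$

Substitute $z_1=1/\zeta$ and $z_2=1/(t-\zeta)$. Then $Z^{-1}-A=\Sigma(\zeta I-t\Pi-\Sigma A)$, and (3) becomes

$$
D+C(\zeta I-t\Pi-\Sigma A)^{-1}\Sigma B=\frac{[t^i]_{i=0}^r}{\zeta^r(t-\zeta)^r}.
$$

Expand both sides in powers of $1/\zeta$ and homogenize by $t=\alpha/\beta$. This gives (5) with

$$
\mathcal A=\alpha\Pi+\beta\Sigma A,\quad\mathcal B=\Sigma B,\quad\rho=2r,\quad f=(-1)^r\beta^{r-1},\quad m=k,\quad c=\delta=1 .
$$

Work on the chart $\alpha=1$. Since $\Pi^2=\Pi$, we have $\mathcal A^2-\mathcal A=\beta Q$ for a polynomial matrix $Q$. Let $j\ge1$ and $v\in N_{j+1}$. Both $\mathcal Av$ and $\mathcal A^2v$ lie in $N_{j-1}$. As $N_{j-1}$ is a kernel, it follows that $Qv\in N_{j-1}$. Using $C\mathcal A^jv=0$, we get

$$
C\mathcal A^{j+1}v=\beta\,C\mathcal A^{j-1}Qv .
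$$

Thus $F_{j+2}\subset\beta F_j$. Every exponent of $F_j$ at $\beta=0$ is therefore at least $\lfloor(j-1)/2\rfloor$, and

$$
je_j-\lambda_j\le(\lfloor j/2\rfloor+1)e_j .
$$

Lemma 1 with $w_j=1/(\lfloor j/2\rfloor+1)$ yields

$$
n\ge\sum_{j=1}^{2r}e_j\ge k\sum_{j=1}^{2r}w_j=k\sum_{i=1}^{r}\Big(\frac1i+\frac1{i+1}\Big)\ge2k\int_1^k\frac{dt}t=2k\ln k,
$$

where the last inequality uses the convexity of $1/t$.

*Upper bound.* We factor the column $[\alpha^i\beta^{r-i}]_i$ over $\mathbb R[\alpha,\beta]$ and then substitute $\alpha=z_1+z_2$ and $\beta=z_1z_2$. By Fact 1, a $q\times p$ factor of total degree at most $d$ in $(\alpha,\beta)$ costs at most $(p+q)d$ states.

We use the following known result (see Demmel and Edelman, 1995). For $1\le e<k$, the Kronecker form of a generic $(k-e)\times k$ pencil $\alpha M'+\beta M''$ consists of $e$ right singular blocks whose indices differ by at most one. Its kernel is thus a free graded module with $e$ generators, whose degrees sum to $k-e$ and lie between $\lfloor k/e\rfloor-1$ and $\lceil k/e\rceil-1$.

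Choose a real $(k-1)\times k$ pencil whose first $k-e$ rows have this generic form for every $e$. Their kernels form a chain

$$
M_1\subset M_2\subset\dots\subset M_k=\mathbb R[\alpha,\beta]^k .
$$

Let $Y_e$ be a homogeneous basis matrix of $M_e$. By the Kronecker form for $e=1$, a constant change of coordinates makes $Y_1=[\alpha^i\beta^{r-i}]_i$. Put $h=\lfloor\sqrt k\rfloor$.

For $e<h$, write $Y_e=Y_{e+1}H_e$. The factor $H_e$ has size $(e+1)\times e$ and degree at most $k/(e(e+1))+2$. It costs at most $2k/e+4e+2$ states.

For $j\le h$, let the columns of $X_j$ be a real basis of the degree $j-1$ part of $M_e$, where $e=\lceil k/j\rceil$. This module is generated in degrees at most $j-1$, so $X_j$ has

$$
ej-(k-e)\le k/j+j
$$

columns. For the same reason, $X_{j+1}=X_jR_j$ with a matrix $R_j$ of linear forms. This factor costs at most $2k/j+2j+1$ states.

Finally, $M_h\subset M_{\lceil k/h\rceil}$, and the columns of $Y_h$ have degrees between $h-1$ and $h+1$. Hence $Y_h=X_hS$, where $S$ has degree at most two and costs $O(h)$ states. Altogether,

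$$
Y_1=X_1R_1\cdots R_{h-1}\,S\,H_{h-1}\cdots H_1
$$

with $X_1$ constant. This cascade has at most $4k\ln h+O(k)\le2k\ln k+O(k)$ states. ∎

## 5. General convolutions and examples

We now bound the effect of the corner for arbitrary kernels, derive consequences for stability, and give examples.

### 5.1 Arbitrary 2-D kernels

Let

$$
c=\min(c_\mathrm{in},c_\mathrm{out}),\qquad\gamma=\min\Big(k,\ \frac{\max(c_\mathrm{in},c_\mathrm{out})}{c}\Big).
$$

**Theorem 3.** *Let $G$ be the transfer matrix of a $k\times k$ layer, and let $G'$ be any of the four matrices in (2). Then $G$ has a feedback-free realization with at most*

$$
\big(5\lceil\log_4\gamma\rceil+1\big)\,n(G')+12ck
$$

*states.*

An additive term of order $ck$ is necessary, because $G'=I_c$ needs no states while $(z_1z_2)^rI_c$ needs $2cr$. If $n(G')\ge ck$, the theorem gives

$$
n(G)/n(G')\le\tfrac52\log_2\gamma+18 .
$$

The layers of Theorems 1 and 2 satisfy this condition. Their ratios exceed $\frac12\log_2\gamma$ and $\ln\gamma$, respectively.

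The proof writes a scalar polynomial multiple of $G$ as a short cascade and then divides by the scalar. Step 2 is a standard maximal rank argument, as used for locally linearly dependent operators (Brešar and Šemrl, 1999). Step 4 builds polynomials by successive multiplications with a variable, much like the spaces "connected to 1" in Boralevi et al. (2017).

*Proof.* Transposition preserves state dimensions and the absence of feedback, so assume $c=c_\mathrm{in}$. Put $n=n(G')$. Let $W$ be the real span of the rows of $G$. Let $P_J$ be the space of polynomials of degree less than $J$ in each variable, and let $P_JW$ be the span of all products.

*Step 1: a dimension bound.* We claim that

$$
\dim P_JW\le cJ^2+nJ . \tag{8}
$$

The left side is invariant under the reflections (2), so we may prove this for $G'$. In a minimal realization of $G'$, put $\xi=(I-ZA)^{-1}ZB$. The rows of $G'$ are real combinations of the rows of $\xi$ and $I_c$. It therefore suffices to bound the rank of

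$$
P_J^{1\times(n+c)}\ni g\mapsto g\begin{bmatrix}\xi\\I_c\end{bmatrix}.
$$

Each row of $[\,I-ZA,\ -ZB\,]$ annihilates the stacked matrix and is affine in a single variable. It can thus be multiplied by $J(J-1)$ monomials without leaving the domain. The resulting $nJ(J-1)$ kernel vectors are independent, since $I-ZA$ is nonsingular. The rank is at most $(n+c)J^2-nJ(J-1)$, which is (8).

*Step 2: few rows generate a multiple of $W$.* Let $s=c+1+\lfloor n/J\rfloor$. Choose $v_1,\dots,v_s\in W$ to maximize the rank of

$$
\Phi:P_J^s\to P_JW,\qquad(g_i)_i\mapsto\sum_ig_iv_i .
$$

By (8), $\Phi$ has a nonzero kernel vector $(g_i)_i$, say with $g_1\ne0$. Let $v\in W$ and replace $v_1$ by $v_1+\varepsilon v$. The perturbed map sends $(g_i)_i$ to $\varepsilon g_1v$. If $g_1v$ were outside $\operatorname{im}\Phi$, the rank would increase for small $\varepsilon\ne0$. Hence

$$
g_1W\subset P_Jv_1+\dots+P_Jv_s . \tag{9}
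$$

*Step 3: the cascade.* Put $\ell=\lceil\log_4\gamma\rceil$ and $J_l=\lceil k/4^l\rceil$. For $1\le l\le\ell$, apply Step 2 with $J=J_l$. Let $V_l$ be the matrix with rows $v_i$, and let $f_l$ be the scalar $g_1$ in (9). Also put $V_0=I_c$, $f_0=1$ and $V_{\ell+1}=G$. Then

$$
f_lV_{l+1}=H_lV_l\qquad(0\le l\le\ell)
$$

for matrices $H_l$ with entries in $P_{J_l}$. Thus $fG=H_\ell\cdots H_0$ with $f=\prod_lf_l\ne0$.

For $l\le\ell$, the matrix $V_l$ has at most $2c+4^ln/k$ rows, and $J_l-1<k/4^l$. By Fact 1, each $H_l$ with $l<\ell$ costs at most $5n+4ck\,4^{-l}$ states. We also have $c_\mathrm{out}(J_\ell-1)\le ck$, because $J_\ell=1$ or $4^\ell\ge c_\mathrm{out}/c$. So $H_\ell$ costs at most $n+2ck\,4^{-\ell}+ck$ states.

Hence $fG$ has a feedback-free realization with at most $(5\ell+1)n+\frac{19}3ck$ states. The transfer functions to its states have total degree at most $\Delta=2\sum_l(J_l-1)\le8k/3$.

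*Step 4: division by $f$.* A feedback-free realization amounts to the following procedure. Start with the space of constant rows. In each step, adjoin $z_ig$ for some row $g$ in the current real span, at the cost of one state. The outputs must lie in the final span.

Fix a graded monomial order, and let $\mu$ be the leading monomial of $f$. Every polynomial can be written uniquely as $g=\pi(g)f+\operatorname{rem}(g)$, where no monomial of the remainder is divisible by $\mu$. The map $\pi$ is linear, and

$$
\pi(z_ig)=z_i\pi(g)+\pi\big(z_i\operatorname{rem}(g)\big). \tag{10}
$$

Call $\mu z_1^j$ and $\mu z_2^j$, $j\ge0$, the *border monomials*. They are the only multiples of $\mu$ that can occur in $z_i\operatorname{rem}(g)$. So the last term of (10) is a real combination of quotients $\pi(\eta)$ of border monomials $\eta$ of degree at most $\deg(z_ig)$. If $g$ is itself a border monomial, these $\eta$ are strictly smaller than $z_ig$ in the monomial order.

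The quotient $\pi(\mu)$ is constant. By (10), we can generate the other border quotients in increasing order, with one step each. Doing so for border monomials of degree at most $\Delta$, in all $c$ coordinates, takes at most $2c\Delta\le\frac{16}3ck$ steps.

Now apply $\pi$ entrywise to the realization from Step 3. Constants are mapped to constants, and by (10) each original step is reproduced by one new step. The final span contains the rows of $\pi(fG)=G$. Since $\frac{19}3+\frac{16}3<12$, the theorem follows. ∎

### 5.2 Perturbed kernels and stability

For real $\varepsilon$, consider the $k\times k$ layer

$$
G_\varepsilon=\big[z_1^i(z_2+\varepsilon)^{r-i}\big]_{i=0}^r .
$$

At $\varepsilon=0$, this is $G_\mathrm a$ with $c=\delta=1$ and $m=k$.

**Corollary 1.** *For $\varepsilon\ne0$, we have $n(G_\varepsilon)\le3k-3$. However, every realization of $G_\varepsilon$ for which $\det(I-ZA)$ is nonzero at $(z_1,z_2)=(0,-\varepsilon)$ has at least $k\log_2k$ states.*

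*Proof.* The first output $(z_2+\varepsilon)^r$ takes $r$ states. Each further output is the previous one multiplied by $z_1/(z_2+\varepsilon)$, which takes two states. This gives $3r$ states.

For the second claim, let $Z_0$ be the value of $Z$ at $(0,-\varepsilon)$. By assumption, $S=(I-AZ_0)^{-1}$ exists. Write (3) as $D+CZ(I-AZ)^{-1}B$ and replace $Z$ by $Z_0+Z$. This shows that

$$
\big(SA,\ \ SB,\ \ C+CZ_0SA,\ \ D+CZ_0SB\big)
$$

realizes $G_\varepsilon(z_1,z_2-\varepsilon)=G_0$ with the same number of states. Theorem 1 applies. ∎

The corollary has three consequences.

1. **Stability can cost a logarithmic factor.** For $0<|\varepsilon|<1$, every structurally stable realization of $G_\varepsilon$ has at least $k\log_2k$ states. If also $k\ge6$, then $k\log_2k>3k-3$, so no minimal realization is structurally stable. The same lower bound holds for realizations that satisfy the LMI $A^\top PA\preceq P$ with some $P=\operatorname{diag}(P_1,P_2)\succ0$. Indeed, $ZA$ is then a strict contraction in the norm given by $P$ whenever $|z_1|,|z_2|<1$.

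2. **Stable feedback can save a logarithmic factor.** For $\varepsilon=2$, the realization with $3k-3$ states has $\det(I-ZA)=(1+z_2/2)^r$ and is structurally stable. Every feedback-free realization has determinant one and needs at least $k\log_2k$ states.

3. **Semicontinuous bounds miss the logarithm.** Since $G_\varepsilon\to G_0$, any lower bound for $n(\cdot)$ that is lower semicontinuous in the kernel is at most $3k-3$ at $G_0$. This includes bounds given by the rank of a matrix that depends continuously on the taps.

### 5.3 Examples

**Example 1 ($3\times3$ kernels).** The column $[1,\ z_1z_2,\ z_1^2z_2^2]^\top$ needs four states. From an adjacent corner it becomes $[z_2^2,\ z_1z_2,\ z_1^2]^\top$, which needs exactly five, since $3\log_23>4$ and $T(3)=5$. The column $[1,\ z_1+z_2,\ (z_1+z_2)^2]^\top$ also needs four states. From the opposite corner it needs at least seven, since $6\ln3>6$.

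**Example 2 (larger kernels).** For $G_\mathrm a$ with $c=\delta=1$, the state dimensions are as follows.

| Kernel width $k$ | 4 | 8 | 16 | 64 |
|---|---|---|---|---|
| Construction of Fact 1, any corner | 15 | 63 | 255 | 4095 |
| Minimum for $G_\mathrm a$ | 8 | 24 | 64 | 384 |
| Minimum from an adjacent corner | 6 | 14 | 30 | 126 |

By Theorem 1, dilating these kernels at rate $\delta$ multiplies both minima by exactly $\delta$.

## 6. Conclusion

The four corners describe the same convolutional layer, but they need not give the same minimal state dimension. Among $k\times k$ layers that need at least $k\min(c_\mathrm{in},c_\mathrm{out})$ states from every corner, the largest possible ratio between two corners lies between $\ln k$ and $\frac52\log_2k+18$. Our examples are structured kernels with unequal channel sizes. For the anti-diagonal layers with $m$ a power of two, we found the exact minimal dimension at every dilation rate.

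We have not determined the best constant in front of the logarithm, nor whether the binary splitting in Theorem 1 is minimal for every $m$. The largest possible effect of the corner for convolutions in three or more dimensions also remains open.
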